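# Approximation Schemes for Feature Weighting and Selection with a Fixed Number of Hidden Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to weight or select the dimensions of a set of $n$ points so that the points can be clustered well. Since distances depend on the chosen dimensions, the clusters and the metric have to be found together. For every fixed number of clusters and every fixed $L_p$-distance, $p\in\mathbb N$, we give a randomized polynomial-time approximation scheme for the weighted problem. The weights may range over any efficiently optimizable nonnegative polytope. The objective may be the radius, the sum of distances, or any maximum of weighted sums described by such a polytope. If exactly $k$ dimensions must be selected, we obtain the factor $1+\varepsilon$ up to an additive rounding term. For the radius of categorical data, this term is $O(\varepsilon^{-1}\log n)$. We also solve Hidden Cluster Graph exactly in randomized polynomial time when some solution has a constant number of clusters and a constant margin, and single dimensions contribute little compared to the radius.

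## 1 Introduction

High-dimensional data often form clusters only after some dimensions have been suppressed. Charikar et al. [6] formalized the search for the right dimensions as the Hidden Clusters problem, and Froese et al. [8] introduced a graph-based variant. In statistics, one commonly assigns weights to the dimensions instead [16]. These tasks share a circularity. Given the dimensions, we face an ordinary clustering problem. Given the clusters, good weights can be found by convex programming. But neither is given.

Froese et al. [8] proved their variant intractable in general and asked for natural parameters that make it tractable. We show that a bound on the number of clusters suffices to break the circularity: in randomized polynomial time, one can find a partition of the points that, under its best weights, is almost as good as the optimal one.

Throughout, $S\subseteq\mathbb Q^d$ is a set of $n\ge2$ points, $c$ is the number of clusters, $[c]:=\{1,\dots,c\}$, and $p\ge 1$ is a fixed integer. For $w\in\mathbb R^d_{\ge0}$, let
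$$\operatorname{dist}_w(u,v):=\sum_{j=1}^d w_j|u_j-v_j|^p .$$
As in [8], we do not take the $p$-th root. We write $\operatorname{dist}_K$ if $w$ is the indicator vector of $K\subseteq[d]$.

We call a nonempty rational polytope *tractable* if linear functions can be optimized over it in polynomial time and the encoding length of its vertices has a known polynomial bound. An *objective* is a function
$$F(v)=\max_{\mu\in Q}\langle\mu,v\rangle$$
given by a tractable polytope $Q\subseteq\mathbb R^S_{\ge0}$. Examples are the maximum (the *radius*), the sum (which gives the median and means objectives for $p=1,2$), the sum of the $\ell$ largest entries, and the largest average over given groups of points. The *cost* of weights $w$ and centers $z_1,\dots,z_c\in\mathbb R^d$ is the value of $F$ on the vector $(\min_a\operatorname{dist}_w(u,z_a))_{u\in S}$.

> **Weighted Hidden Clusters**
> **Input:** A set $S$, an objective $F$, and a tractable polytope $W\subseteq\mathbb R^d_{\ge0}$.
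> **Task:** Find $w\in W$ and $c$ centers of minimum cost.

> **Hidden Clusters**
> **Input:** A set $S$, an objective $F$, and $k\in[d]$.
> **Task:** Find $K\subseteq[d]$ with $|K|=k$ and $c$ centers of minimum cost.

Charikar et al. [6] consider the radius objective. For Hidden Clusters we also allow *categorical* data. Here points and centers are strings over an arbitrary alphabet, and $|u_j-v_j|$ is read as $1$ if $u_j\ne v_j$ and as $0$ otherwise. Our third problem is that of Froese et al. [8].

> **$L_p$-Hidden Cluster Graph**
> **Input:** A set $S$, a rational $r>0$, and $k\in[d]$.
> **Task:** Find $K\subseteq[d]$ with $|K|\ge k$ such that the graph $G_K$ on $S$, in which $u\neq v$ are adjacent if $\operatorname{dist}_K(u,v)\le r$, is a disjoint union of cliques.

**Preliminaries.** We denote the input size by $N$ and the optimal cost by $\mathrm{OPT}$. Our algorithms succeed with probability at least $1/2$, and we amplify subroutines by repetition without further mention. We assume exact sampling from explicitly given rational distributions, which fair coins simulate with negligible error. We use two standard tools.

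*Saddle points* [10]. For tractable polytopes $P,Q$ and a rational matrix $C$,
$$\min_{y\in P}\max_{\mu\in Q}\mu^{\top}Cy=\max_{\mu\in Q}\min_{y\in P}\mu^{\top}Cy .$$
This value has polynomial encoding length, and optimal $y$ and $\mu$ are computable in polynomial time.

*Dependent rounding* [9, 15]. Given $w\in[0,1]^d$ with integer sum $k$, one can sample in polynomial time a set $K$ of size $k$ such that, for all $X\subseteq[d]$,
$$\Pr[X\subseteq K]\le\prod_{j\in X}w_j\quad\text{and}\quad\Pr[X\cap K=\emptyset]\le\prod_{j\in X}(1-w_j).$$
In particular, $\Pr[j\in K]=w_j$, and the Chernoff bounds hold for sums over $K$ of bounded nonnegative numbers.

**Our contributions.** Our main result is a randomized $(1+\varepsilon)$-approximation for Weighted Hidden Clusters that runs in polynomial time for fixed $c$, $p$, and $\varepsilon$ (Theorem 5). It makes no assumption on the separation of the clusters, their sizes, or the fraction of useful dimensions. To our knowledge, no such scheme was known for the radius, even for two clusters. In contrast, if arbitrary projections are allowed, then approximation within any factor is NP-hard for two clusters (Proposition 8).

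For Hidden Clusters with fixed $c$, we keep exactly $k$ dimensions and lose a factor $1+\varepsilon$ plus an additive rounding term (Theorem 9). The term vanishes for the sum objective. For the radius, removing it is NP-hard.

Finally, we solve $L_p$-Hidden Cluster Graph exactly if some solution has a constant number of clusters and a constant margin, and each dimension contributes at most a sufficiently small multiple of $r/\log n$ to each distance (Theorem 11).

All three algorithms rest on one search procedure, which we present first.

## 2 Hidden Assignment

Several clustering algorithms repeatedly pick a badly served point and guess its cluster. This idea appears in the work of Bădoiu et al. [3]. Abbasi et al. [1] handle general norm objectives in a fixed metric by sampling the point with the help of a subgradient, and Karnin et al. [11] guess labels to find a hyperplane of large margin. We combine such guesses with multiplicative updates and their analysis by relative entropy [2, 13].

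The obstacle in our setting is that a useful guess may be very unlikely, and that polynomially many guesses may be needed. We overcome it by arranging that a guess of probability $q$ makes progress $\Omega(\log(1/q))$. The total possible progress is logarithmic, so the product of all these probabilities is inverse polynomial.

A *system* consists of the set $S$, the *labels* $[c]$, a nonempty *list* $L(u)\subseteq[c]$ for each $u\in S$, and a finite family $(\delta_j)_{j\in J}$ of rational pseudometrics on $S\uplus[c]$. For $y\in\mathbb R^J_{\ge0}$, let
$$\operatorname{dist}_y(s,t):=\sum_{j\in J}y_j\,\delta_j(s,t)^p .$$
By Minkowski's inequality, $\operatorname{dist}_y^{1/p}$ is a pseudometric. An *assignment* is a map $\sigma$ with $\sigma(u)\in L(u)$ for all $u\in S$.

We consider an unknown vector $y^*\in\mathbb R^J_{\ge0}$ and write $\operatorname{dist}^*:=\operatorname{dist}_{y^*}$. Let $r_u:=\min_{a\in L(u)}\operatorname{dist}^*(u,a)$, and let $\sigma^*(u)$ be a label attaining this minimum.

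> **Hidden Assignment**
> **Input:** A system, an integer $B\ge1$ in binary, a rational $\varepsilon\in(0,1/2]$, and a polynomial-time *verifier* that, given an assignment $\sigma$, either accepts it or returns a vector $\mu\in\mathbb Q^S_{\ge0}$.
> **Promise:** There is a $y^*$ such that $\operatorname{dist}^*(a,b)\le B$ for all labels $a,b$ and every returned vector satisfies
> $$\sum_u\mu_u\le B,\qquad\sum_u\mu_ur_u\le1,\qquad\sum_u\mu_u\bigl(\operatorname{dist}^*(u,\sigma(u))-r_u\bigr)\ge5\varepsilon.\tag{1}$$
> **Task:** Find an accepted assignment.

By (1), the verifier accepts $\sigma^*$. When it rejects an assignment, however, it does not tell us which points are assigned wrongly.

**Theorem 1.** *For fixed $p$, Hidden Assignment is solvable by a randomized algorithm in $N^{\operatorname{poly}(c/\varepsilon)}$ time.*

The rest of this section proves Theorem 1. The case $c=1$ is trivial, so let $c\ge2$. We use the constants
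$$\alpha:=\Bigl(\frac{\varepsilon}{4p}\Bigr)^p,\qquad\kappa:=\frac{\alpha^2}{4},\qquad\Lambda:=\Bigl(1+\frac{2p}{\kappa}\Bigr)^p,\qquad\beta:=\frac{\alpha}{4\Lambda}.$$
Distinguishing whether $t\le\kappa s/(2p)$ shows that
$$(s+t)^p\le(1+\kappa)s^p+\Lambda t^p\qquad\text{for all }s,t\ge0.\tag{2}$$

### 2.1 Assigning Points from Estimates

For each unordered pair of distinct labels $a,b$, let $D_{ab}$ be the least number of the form $2^i/B$, with an integer $i\ge0$, that is at least $\operatorname{dist}^*(a,b)$. We try all $(2\log_2B+2)^{c^2}$ or fewer possibilities and hence assume these numbers to be known.

Add a dummy element $\bot$ to $J$. Define a probability distribution $x^*_{ab}$ on $J\cup\{\bot\}$ by
$$x^*_{ab}(j):=y^*_j\,\delta_j(a,b)^p/D_{ab}\qquad(j\in J),$$
with the remaining mass on $\bot$. It records which pseudometrics separate $a$ from $b$. The algorithm maintains an estimate $x_{ab}=x_{ba}$ of this distribution, which is initially uniform.

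For $u\in S$ and $j\in J$, let $\varphi_{uab}(j)$ be the number in $[-1,1]$ closest to
$$\frac{\delta_j(u,a)^p-\delta_j(u,b)^p}{\Lambda\,\delta_j(a,b)^p}.$$
Set $\varphi_{uab}(j):=0$ if $j=\bot$ or $\delta_j(a,b)=0$. Note that $\varphi_{uba}=-\varphi_{uab}$. By (2) and the triangle inequality,
$$\Lambda\,\delta_j(a,b)^p\,\varphi_{uab}(j)\ge\delta_j(u,a)^p-(1+\kappa)\,\delta_j(u,b)^p .$$
Summing with weights $y_j^*$ gives
$$\Lambda D_{ab}\langle\varphi_{uab},x^*_{ab}\rangle\ge\operatorname{dist}^*(u,a)-(1+\kappa)\operatorname{dist}^*(u,b).\tag{3}$$

Let $h_{uab}$ be the indicator vector of $\{j:\varphi_{uab}(j)>0\}$. If $h_{uab}(j)=1$, then $\delta_j(u,b)<\delta_j(u,a)$ and thus $\delta_j(a,b)\le2\delta_j(u,a)$. Hence,
$$\langle\varphi_{uab},x^*_{ab}\rangle\le\langle h_{uab},x^*_{ab}\rangle\le2^p\operatorname{dist}^*(u,a)/D_{ab}.\tag{4}$$

The estimates determine an assignment as follows. For distinct $a,b\in L(u)$, say that $a$ *loses to* $b$ at $u$ if $\langle\varphi_{uab},x_{ab}\rangle>2\beta$. Let $\rho(u,a)$ be the largest $D_{ab}$ such that $a$ loses to $b$ at $u$, or $0$ if there is no such $b$. The *current assignment* $\sigma$ maps each $u$ to a label $a\in L(u)$ that minimizes $\rho(u,a)$.

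For the analysis, write $A_u:=\operatorname{dist}^*(u,\sigma(u))$. We call $u$ *misplaced* if
$$A_u-r_u>\varepsilon\,(A_u+1/B).$$
Every misplaced point exposes an error in some estimate.

**Lemma 2.** *Let $u$ be misplaced, $a=\sigma(u)$, and $b=\sigma^*(u)$. Then*

*i) $\alpha D_{ab}\le A_u-r_u$ and $A_u\le D_{ab}/\alpha$,*

*ii) $\langle h_{uab},x^*_{ab}\rangle\ge\langle\varphi_{uab},x^*_{ab}\rangle\ge3\beta$, and*

*iii) there are distinct labels $a',b'$ with $\langle\varphi_{ua'b'},\,x^*_{a'b'}-x_{a'b'}\rangle\ge\beta$.*

*Proof.* (i) Since $r_u\le A_u$, we have $\operatorname{dist}^*(a,b)\le2^pA_u$. Thus, $D_{ab}\le2^{p+1}(A_u+1/B)$, and the first inequality follows from $\alpha\le\varepsilon/2^{p+1}$. Moreover, $r_u\le(1-\varepsilon)A_u$ yields
$$D_{ab}^{1/p}\ge A_u^{1/p}-r_u^{1/p}\ge(\varepsilon/p)\,A_u^{1/p},$$
which gives the second inequality.

(ii) By (i), $\kappa r_u\le\kappa D_{ab}/\alpha=\alpha D_{ab}/4$. Hence, the right-hand side of (3) is at least $3\alpha D_{ab}/4$. Now apply (4).

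(iii) If $a$ does not lose to $b$, take $(a',b')=(a,b)$ and use (ii). Otherwise, $\rho(u,b)\ge\rho(u,a)\ge D_{ab}$, so $b$ loses to some $e\in L(u)$ with $D_{be}\ge D_{ab}$. This means that $\langle\varphi_{ueb},x_{be}\rangle<-2\beta$. On the other hand, $\operatorname{dist}^*(u,e)\ge r_u$ and (3) give
$$\langle\varphi_{ueb},x^*_{be}\rangle\ge-\frac{\kappa r_u}{\Lambda D_{be}}\ge-\beta.$$
Take $(a',b')=(e,b)$. □

Now suppose that the verifier rejects $\sigma$ and returns $\mu$. A point that is not misplaced satisfies $A_u-r_u\le2\varepsilon(r_u+1/B)$. Such points therefore contribute at most $4\varepsilon$ to the last sum in (1). The misplaced points contribute at least $\varepsilon$, and Lemma 2(i) implies
$$\sum_{u\text{ misplaced}}\mu_uD_{\sigma(u)\sigma^*(u)}\ge\alpha\varepsilon\ge\alpha^2.\tag{5}$$

### 2.2 Correcting the Estimates: Probability versus Progress

We measure progress by the total relative entropy
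$$\Phi:=\sum_{\{a,b\}}\ \sum_{j\in J\cup\{\bot\}}x^*_{ab}(j)\ln\frac{x^*_{ab}(j)}{x_{ab}(j)} .$$
It is always nonnegative, and initially it is at most $c^2\ln(|J|+1)$. To *reweight* $x_{ab}$ by a positive vector $m$ means to multiply it entrywise by $m$ and to normalize. This decreases $\Phi$ by the *gain*
$$\langle\ln m,x^*_{ab}\rangle-\ln\langle m,x_{ab}\rangle,\tag{6}$$
which may be negative.

Let
$$T_0:=\bigl\lceil\max\{2^{1/\beta},\ 2c^4/\alpha^2,\ 2^{p+6}/\alpha\}\bigr\rceil\quad\text{and}\quad T_{i+1}:=T_i^2 .$$
Note that $T_i\ge2^iT_0$. Let $I$ be the least index with $T_I\ge n$. For distinct labels $a,b$ and each *level* $i\in\{0,\dots,I\}$, define
$$U^i_{ab}:=\{u\in S:\sigma(u)=a\text{ and }\langle h_{uab},x_{ab}\rangle>1/T_i\}.$$
These are the points assigned to $a$ for which the estimate gives some support to $b$. The sets grow with $i$. We call $U^i_{ab}$ *heavy* if $\mu(U^i_{ab})\,D_{ab}>T_i^{10}$, where $\mu(U):=\sum_{u\in U}\mu_u$.

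A *probe at level $i$* has two steps.

1. Choose uniformly among the following at most $c^2$ distributions: the uniform distribution on $S$ and, for each set $U^i_{ab}$ of positive mass, the distribution on $U^i_{ab}$ proportional to $\mu$. Draw a point $u$ from the chosen distribution.
2. Independently choose a uniformly random ordered pair $(a,b)$ of distinct labels. If $i=0$, reweight $x_{ab}$ by $1+\beta\varphi_{uab}/2$. If $i\ge1$, reweight it by $1+(T_{i-1}-1)h_{uab}$.

The algorithm proceeds in *rounds*. In each round, it submits the current assignment to the verifier and stops if it is accepted. Otherwise, it receives $\mu$ and applies one of two rules.

**Rule 1.** If no set is heavy, choose $i\in\{0,\dots,I\}$ with probability proportional to $2^{-i}$ and probe at level $i$.

**Rule 2.** Otherwise, take a heavy set $U=U^i_{ab}$ with $i$ minimum. With probability $1/T_i$, probe at level $i$. With the remaining probability, reweight $x_{ab}$ by $1-\bar h/2$, where $\bar h:=\sum_{u\in U}\mu_uh_{uab}/\mu(U)$.

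We call a point $u$ *$i$-informative* if it is misplaced and either $i=0$ or $u\notin U^{i-1}_{\sigma(u)\sigma^*(u)}$.

**Lemma 3.** *If a probe at level $i$ draws an $i$-informative point, then with probability at least $c^{-2}$ its gain is at least $g_i:=2^i\beta^2/4$.*

*Proof.* Let $i=0$, and suppose that the probe chooses the pair from Lemma 2(iii). Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, the gain (6) is at least $\beta^2/2-\beta^2/4=g_0$.

Let $i\ge1$, and suppose that the probe chooses $(a,b)=(\sigma(u),\sigma^*(u))$. Then $\langle h_{uab},x_{ab}\rangle\le1/T_{i-1}$. By Lemma 2(ii) and $T_{i-1}\ge2^{1/\beta}$, the gain is at least
$$3\beta\ln T_{i-1}-\ln2\ge2\beta\ln T_{i-1}=2^i\beta\ln T_0\ge g_i.\qquad\square$$

The next lemma is the core of the analysis. Let
$$\lambda:=48\beta^{-2}\ln T_0\quad\text{and}\quad g_{\min}:=\min\{g_0,\ 1/(4T_I)\}.$$

**Lemma 4.** *For every round in which the verifier rejects, there is a number $g\ge g_{\min}$ such that the round has gain at least $g$ with probability at least $e^{-\lambda g}$.*

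*Proof.* We have $e^{-\lambda g_i}=T_i^{-12}$. It thus suffices to find a level $i$ such that the gain is at least $g_i$ with probability at least $T_i^{-12}$. We do this in Cases 1 and 3 and argue directly in Case 2.

*Case 1: Rule 1 applies.* We claim that, for some $i$, one of the distributions at level $i$ yields an $i$-informative point with probability at least $T_i^{-11}$.

If some misplaced $u$ lies outside $U^I_{\sigma(u)\sigma^*(u)}$, then it is $I$-informative. The uniform distribution finds it with probability $1/n\ge1/T_I$.

Otherwise, give each misplaced $u$ the type $(a,b,i)$, where $a=\sigma(u)$, $b=\sigma^*(u)$, and $i$ is minimum with $u\in U^i_{ab}$. Points of this type are $i$-informative. By (5), there is a type whose set $X$ of points satisfies
$$\mu(X)\,D_{ab}\ge\alpha^2\,2^{-i-1}c^{-2}\ge1/T_i .$$
Since $U^i_{ab}$ is not heavy, $\mu(X)/\mu(U^i_{ab})\ge T_i^{-11}$. This proves the claim.

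Level $i$ is chosen with probability at least $2^{-i-1}$. By Lemma 3, the gain is at least $g_i$ with probability at least $2^{-i-1}c^{-4}T_i^{-11}\ge T_i^{-12}$.

In the remaining cases, Rule 2 applies to $U=U^i_{ab}$. Write $T:=T_i$.

*Case 2: $\langle\bar h,x^*_{ab}\rangle\le1/(4T)$.* By the definition of $U$, we have $\langle\bar h,x_{ab}\rangle>1/T$. Since $\ln(1-t/2)\ge-t$ on $[0,1]$, reweighting by $1-\bar h/2$ has gain at least
$$\tfrac12\langle\bar h,x_{ab}\rangle-\langle\bar h,x^*_{ab}\rangle\ge\frac1{4T}=:g .$$
It is performed with probability $1-1/T\ge e^{-2/T}\ge e^{-\lambda g}$.

*Case 3: $\langle\bar h,x^*_{ab}\rangle>1/(4T)$.* Draw $u\in U$ with probability proportional to $\mu_u$. We consider three events.

(a) With probability at least $1/(8T)$, we have $\langle h_{uab},x^*_{ab}\rangle>1/(8T)$, because this quantity lies in $[0,1]$ and has mean greater than $1/(4T)$. In this event, (4) and $T\ge2^{p+6}/\alpha$ give
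$$A_u>\frac{D_{ab}}{2^{p+3}\,T}\ge\frac{8D_{ab}}{\alpha T^2}.$$

(b) By (1) and since $U$ is heavy, the mean of $r_u$ is at most $1/\mu(U)<D_{ab}/T^{10}$. By Markov's inequality, $r_u\le D_{ab}/T^3$ except with probability at most $T^{-7}$.

(c) Let $i\ge1$. No set at level $i-1$ is heavy. Hence, every label $e\neq a$ with $D_{ae}\ge D_{ab}/T^2$ satisfies
$$\mu(U^{i-1}_{ae})\le T^5/D_{ae}\le T^7/D_{ab}<\mu(U)/T^3 .$$
So, except with probability at most $c/T^3\le T^{-2}$, the point $u$ lies in none of these sets. For $i=0$, this event imposes no condition.

The three events occur together with probability at least $1/(8T)-2/T^2\ge T^{-2}$. Suppose that they do. By (1), $1/B\le1/\mu(U)<D_{ab}/T^{10}$. Hence, both $r_u$ and $1/B$ are at most $A_u/8$, and $u$ is misplaced. For $e=\sigma^*(u)$, Lemma 2(i) and (a) give $D_{ae}\ge\alpha A_u\ge D_{ab}/T^2$. By (c), the point $u$ is $i$-informative.

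Rule 2 probes with probability $1/T$. By Lemma 3, the gain is at least $g_i$ with probability at least $T^{-1}c^{-4}T^{-2}\ge T^{-12}$. □

*Proof (Theorem 1).* We show by induction on $t$ that, from any state with $\Phi<t\,g_{\min}$, the algorithm stops within $t$ rounds with probability at least $e^{-\lambda\Phi}$. For $t=0$, there is no such state. For $t\ge1$, we are done if the verifier accepts. Otherwise, take $g$ from Lemma 4. With probability at least $e^{-\lambda g}$, the next state has potential at most $\Phi-g<(t-1)g_{\min}$. The probability of stopping in time is thus at least
$$e^{-\lambda g}\,e^{-\lambda(\Phi-g)}=e^{-\lambda\Phi}.$$

Consequently, a run of $\lfloor c^2\ln(|J|+1)/g_{\min}\rfloor+1$ rounds succeeds with probability at least $(|J|+1)^{-\lambda c^2}$. We perform $\lceil(|J|+1)^{\lambda c^2}\rceil$ independent runs for each guess of the numbers $D_{ab}$.

For fixed $p$, we have $\lambda=\operatorname{poly}(c/\varepsilon)$, $T_0=2^{\operatorname{poly}(c/\varepsilon)}$, and $T_I\le\max\{T_0,n^2\}$. Each estimate is a normalized product of at most one vector per round, and each such vector has polynomial encoding length. The time bound follows. □

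## 3 Hidden Clusters

For a fixed number of clusters and $p=1$, Charikar et al. [6] gave a bicriteria approximation that loses a logarithmic factor in the radius. The case of a single known center is the Min-Max Selecting Items problem [7, 12]. Bandyapadhyay et al. [4] studied the sum objective on categorical data and gave an exact algorithm for small cost, number of clusters, and alphabet size. Another line of work selects dimensions so as to preserve a good clustering of the *full* data set [5]. In our setting, the full data set need not have one.

We treat weights in Section 3.1 and subsets of dimensions in Section 3.2.

### 3.1 Weighted Dimensions: An Approximation Scheme

**Theorem 5.** *For fixed $p$, a randomized algorithm computes a $(1+\varepsilon)$-approximation for Weighted Hidden Clusters in $N^{\operatorname{poly}(c/\varepsilon)}$ time.*

We need two lemmas. The first turns Theorem 1 into an optimization algorithm. For a system and an objective $F$, let $\operatorname{cost}(y,\sigma)$ be the value of $F$ on $(\operatorname{dist}_y(u,\sigma(u)))_{u\in S}$.

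**Lemma 6.** *Given a system, an objective $F$, and a tractable polytope $P\subseteq\mathbb R^J_{\ge0}$, a randomized algorithm finds, in $N^{\operatorname{poly}(c/\varepsilon)}$ time, a vector $y\in P$ and an assignment $\sigma$ whose cost is at most $1+\varepsilon$ times the minimum.*

*Proof.* We may assume $\varepsilon\le1/2$. For fixed $\sigma$, minimizing the cost over $P$ is a saddle point problem. Its value is either zero or lies in $[2^{-\ell},2^{\ell}]$ for a known, polynomially bounded $\ell$. We try all values $R=2^{-\ell-2}(1+\varepsilon)^i\le2^{\ell+1}$ with $i\ge0$.

For each $R$, we run the algorithm of Theorem 1 with the following verifier. It solves the saddle point problem for $\sigma$ and accepts if the value is at most $(1+5\varepsilon)R$. Otherwise, it returns a vector $\mu\in Q$ with
$$\sum_u\mu_u\operatorname{dist}_y(u,\sigma(u))>(1+5\varepsilon)R\qquad\text{for all }y\in P.\tag{7}$$

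Let $(y^\circ,\sigma^\circ)$ be optimal, and let $R$ be the least tried value that is at least its cost. Set $y^*:=y^\circ/R$. Every $\mu\in Q$ satisfies
$$\sum_u\mu_ur_u\le\operatorname{cost}(y^\circ,\sigma^\circ)/R\le1.$$
Together with (7) for $y=y^\circ$, this gives the last inequality in (1). The conditions involving $B$ hold for a suitable $B=2^{\operatorname{poly}(N)}$, since $P$ and $Q$ are tractable. So the promise holds, and we find an accepted assignment.

If the optimum is positive, the resulting cost is at most $(1+5\varepsilon)(1+\varepsilon)$ times the optimum. If the optimum is zero, the resulting cost is less than $2^{-\ell}$ and hence zero. We output the best pair found and rescale $\varepsilon$. □

The second lemma discretizes the centers, using a standard exponential grid.

**Lemma 7.** *Given a finite nonempty set $V\subset\mathbb Q$, one can compute, in time polynomial in its encoding length and $1/\varepsilon$, a set $Z\subset\mathbb Q$ with the following property. For every $z\in\mathbb R$, some $z'\in Z$ satisfies $|v-z'|\le(1+\varepsilon)|v-z|$ for all $v\in V$.*

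*Proof.* If $|V|=1$, take $Z=V$. Otherwise, let $\Delta$ be the least distance between two elements of $V$, and let $\tau:=\varepsilon\Delta/2$. The set $Z$ consists of $V$ and all numbers $v\pm\tau(1+\varepsilon)^i$ with $v\in V$, $i\ge0$, and $\tau(1+\varepsilon)^i\le\max V-\min V$.

We may assume that $\min V\le z\le\max V$. Let $v_0\in V$ be nearest to $z$. If $|z-v_0|\ge\tau$, then some $z'\in Z$ satisfies $|z-z'|\le\varepsilon|z-v_0|\le\varepsilon|z-v|$ for all $v\in V$. Otherwise, take $z'=v_0$. The claim is then clear for $v=v_0$, and for $v\ne v_0$ we have $|z-z'|<\tau\le\varepsilon|z-v|$. □

*Proof (Theorem 5).* For each dimension $j$, apply Lemma 7 to $\{u_j:u\in S\}$ and call the result $Z_j$. We build a system with all lists equal to $[c]$ and with
$$J:=\{(j,s):j\in[d],\ s\in Z_j^c\}.$$
The pseudometric $\delta_{(j,s)}$ places each point $u$ at $u_j$ and each label $a$ at $s_a$ on the real line. Thus, an element of $J$ specifies a dimension together with the coordinates of all centers in it. The polytope
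$$P:=\Bigl\{y\in\mathbb R^J_{\ge0}:\Bigl(\sum_sy_{(j,s)}\Bigr)_{j\in[d]}\in W\Bigr\}$$
is tractable.

Take an optimal solution, and move each center coordinate into the corresponding set $Z_j$ by Lemma 7. Put the weight of dimension $j$ on the resulting element $(j,s)$. This gives a vector in $P$ and an assignment of cost at most $(1+\varepsilon)^p\,\mathrm{OPT}$. Lemma 6 therefore yields a pair $(y,\sigma)$ of cost at most $(1+\varepsilon)^{p+1}\,\mathrm{OPT}$.

Set $w_j:=\sum_sy_{(j,s)}$. Let the $j$-th coordinate of $z_a$ be $\sum_sy_{(j,s)}s_a/w_j$, or arbitrary if $w_j=0$. Then $w\in W$. By convexity, $\operatorname{dist}_w(u,z_a)\le\operatorname{dist}_y(u,a)$ for all $u$ and $a$. Since $F$ is monotone, rescaling $\varepsilon$ completes the proof. □

It matters that the original dimensions are only rescaled. If they may also be combined linearly, as in affine feature selection, then recognizing instances of cost zero is already hard for two clusters. The following simple observation is in the spirit of Megiddo [14].

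**Proposition 8.** *It is NP-hard to decide whether some nonzero linear map sends $S$ to at most two points.*

*Proof.* Let the positive integers $m_1,\dots,m_d$ form an instance of Partition. Let $S$ consist of the origin, the unit vectors, and $v:=2m/\sum_jm_j$. A map as required has $\{0,z\}$ as the image of $S$ for some $z\ne0$. It thus has the form $u\mapsto\langle\xi,u\rangle z$ with $\xi\in\{0,1\}^d\setminus\{0\}$. Since $\langle\xi,v\rangle>0$, we get $\langle\xi,v\rangle=1$, so $\xi$ solves the Partition instance. Conversely, any solution $\xi$ gives the map $u\mapsto\langle\xi,u\rangle$. □

### 3.2 Selecting Exactly $k$ Dimensions

Consider a solution $K,z_1,\dots,z_c$ of Hidden Clusters, with each point assigned to a nearest center. Its *granularity* is the largest amount that a single dimension of $K$ contributes to the distance between a point and its center. Discarded dimensions do not count, however noisy they are.

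**Theorem 9.** *For fixed $p$ and numerical or categorical data, a randomized algorithm computes, in $N^{\operatorname{poly}(c/\varepsilon)}$ time, exactly $k$ dimensions and $c$ centers whose cost is at most*

*i) $(1+\varepsilon)\,\mathrm{OPT}+O(\varepsilon^{-1}M\log n)\cdot F(1,\dots,1)$, where $M$ is the granularity of an optimal solution and the hidden constant depends only on $p$, and*

*ii) $(1+\varepsilon)\,\mathrm{OPT}$ if $F$ is the sum.*

*Proof.* Assume $\varepsilon\le1/2$. We use the system and the polytope from the proof of Theorem 5, with $W:=\{w\in[0,1]^d:\sum_jw_j=k\}$. For categorical data, we let $Z_j$ be the set of symbols occurring in dimension $j$ and use the discrete metric in place of the real line.

An optimal solution yields a set $J^\circ\subseteq J$ with indicator vector in $P$ and an assignment $\sigma^\circ$. Their cost is at most $(1+\varepsilon)^p\,\mathrm{OPT}$, and
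$$\theta:=\max\{\delta_o(u,\sigma^\circ(u)):o\in J^\circ,\ u\in S\}\le(1+\varepsilon)M^{1/p}.$$

(ii) Apply Lemma 6 to obtain $\sigma$. For fixed $\sigma$, the cost is linear in $y$. It is minimized over $P$ by choosing the best tuple $s$ in each dimension and keeping the $k$ cheapest dimensions.

(i) We first exclude large single contributions. For this we guess one witness for each pair of centers, an idea that goes back to the treatment of the $L_\infty$-distance in [6]. Guess $\theta$ and, for each pair of distinct labels, an element $o_{ab}\in J^\circ$ that maximizes $\delta_o(a,b)$ over $J^\circ$. There are $N^{\operatorname{poly}(c/\varepsilon)}$ possibilities. Set
$$L(u):=\{a\in[c]:\delta_{o_{ab}}(u,a)\le\theta\text{ for all }b\ne a\}.$$
For the correct guess, $\sigma^\circ(u)\in L(u)$. If $o\in J^\circ$ and $a\in L(u)$ differs from $b:=\sigma^\circ(u)$, then
$$\delta_o(u,a)\le\theta+\delta_o(a,b)\le\theta+\delta_{o_{ab}}(a,b)\le\theta+\delta_{o_{ab}}(u,a)+\delta_{o_{ab}}(u,b)\le3\theta .$$
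We add the constraint $y_o=0$ to $P$ whenever $\delta_o(u,a)>3\theta$ for some $u$ and some $a\in L(u)$. This keeps $J^\circ$ feasible. Guesses that produce an empty list or an empty polytope are skipped. Lemma 6 now yields $(y,\sigma)$ of cost at most $(1+\varepsilon)^{p+1}\,\mathrm{OPT}$.

Next we round, as Doerr [7] does for a single known center. Apply dependent rounding to $w_j:=\sum_sy_{(j,s)}$ to obtain $K$. For each $j\in K$, independently choose a tuple $s$ with probability $y_{(j,s)}/w_j$, and use it as the $j$-th coordinates of the centers.

Let $X_u$ be the resulting distance between $u$ and center $\sigma(u)$. Each dimension contributes at most $M':=(3\theta)^p$ to it. If $M'=0$, the cost is zero, so assume $M'>0$. Let $f_j$ be the expected contribution of dimension $j$ given that $j\in K$ (with $f_j:=0$ if $w_j=0$). Then $\sum_jw_jf_j=\operatorname{dist}_y(u,\sigma(u))$. We use $(1+\varepsilon)^t\le1+\varepsilon t$ on $[0,1]$, expand the product, and apply the first property of dependent rounding:
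$$\mathbb E\,(1+\varepsilon)^{X_u/M'}\le\mathbb E\prod_{j\in K}\Bigl(1+\frac{\varepsilon f_j}{M'}\Bigr)\le\prod_{j=1}^d\Bigl(1+\frac{\varepsilon w_jf_j}{M'}\Bigr)\le\exp\Bigl(\frac{\varepsilon\operatorname{dist}_y(u,\sigma(u))}{M'}\Bigr).$$
Now use Markov's inequality, a union bound, and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. With probability at least $1/2$, all $u\in S$ satisfy
$$X_u\le(1+\varepsilon)\operatorname{dist}_y(u,\sigma(u))+2\varepsilon^{-1}M'\ln(2n).$$
We have $M'\le6^pM$, and $F$ is monotone, subadditive, and positively homogeneous. Returning the best solution over all guesses and rescaling $\varepsilon$ proves (i). □

For the radius, $F(1,\dots,1)=1$ and $M\le\mathrm{OPT}$. For categorical data, $M\le1$.

**Corollary 10.** *For fixed $c$ and $\varepsilon$ and categorical data, one can find, in randomized polynomial time, exactly $k$ dimensions and $c$ centers of radius at most $(1+\varepsilon)\,\mathrm{OPT}+O(\varepsilon^{-1}\log n)$.*

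Known hardness results explain both restrictions in Theorem 9.

First, Min-Max Selecting Items is NP-hard to approximate within any constant factor [12]. Taking its cost vectors and their negatives as points gives an equivalent radius instance with $c=p=1$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the additive term cannot be dropped.

Second, deciding whether $\mathrm{OPT}=0$ is W[1]-hard with respect to $c+k$, even for binary data [4, Theorem 2]. Theorems 5 and 9 both decide this question. Their exponents must therefore grow with $c$, unless all problems in W[1] have randomized fixed-parameter algorithms.

## 4 Hidden Cluster Graph

Froese et al. [8] showed that $L_p$-Hidden Cluster Graph is W[2]-hard with respect to the number of discarded dimensions. For integer data, they showed it to be fixed-parameter tractable when the radius is an additional parameter. We obtain a tractable case in which neither quantity has to be small.

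A solution $K$ has *margin* $\gamma\in(0,1)$ if no two points have $\operatorname{dist}_K$ strictly between $(1-\gamma)r$ and $(1+\gamma)r$.

**Theorem 11.** *Fix $c$, $p$, and a rational $\gamma\in(0,1)$. Consider an instance of $L_p$-Hidden Cluster Graph such that*

*i) some solution has margin $\gamma$ and at most $c$ cliques, and*

*ii) $|u_j-v_j|^p\le\gamma^2r/(48\ln n)$ for all $u,v\in S$ and $j\in[d]$.*

*Then a solution can be found in randomized polynomial time.*

For binary data, condition (ii) holds whenever $r\ge48\gamma^{-2}\ln n$. Neither $r$ nor $k$ is relaxed in the output.

*Proof.* Let $K^*$ be a solution as in (i). We guess $|K^*|$, the number of cliques (again called $c$), and one point $z_a$ from each clique. We form a system with $J=[d]$ and all lists equal to $[c]$. The pseudometric $\delta_j$ is the distance in dimension $j$, with label $a$ placed at $z_a$. Let $y^*$ be the indicator vector of $K^*$ divided by $r$.

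Then $\sigma^*$ assigns each point to its clique, and $r_u\le1-\gamma$. Given an assignment $\sigma$, call $u$ *wrong* if $\sigma(u)\ne\sigma^*(u)$. With $A_u=\operatorname{dist}^*(u,\sigma(u))$ as before, every wrong point satisfies
$$A_u\ge1+\gamma\quad\text{and hence}\quad A_u-r_u\ge\gamma A_u.\tag{8}$$

For $w\in[0,1]^d$ with $\sum_jw_j=|K^*|$, define the *violation* of a pair of distinct points by
$$\operatorname{viol}_w(u,v):=\begin{cases}\operatorname{dist}_w(u,v)/r-(1-\gamma)&\text{if }\sigma(u)=\sigma(v),\\(1+\gamma)-\operatorname{dist}_w(u,v)/r&\text{otherwise.}\end{cases}$$
The verifier minimizes the maximum violation by linear programming and accepts if the value is at most $\gamma/2$. Otherwise, duality yields a distribution $\nu$ on pairs whose expected violation exceeds $\gamma/2$ for every such $w$. The verifier returns the distribution $\mu$ of a uniformly random member of a $\nu$-random pair.

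We check the promise with $B=d$ and $\varepsilon=\gamma^2/(5\cdot2^{p+2})$. The bound $\operatorname{dist}^*(a,b)\le d$ follows from (ii), and the first two inequalities in (1) are clear. For the third, consider the violation of a pair $u,v$ under $K^*$.

- If neither point is wrong, the violation is at most zero.
- If some point is wrong and $\sigma(u)=\sigma(v)$, it is at most $2^p\max\{A_u,A_v\}$. By (8), this maximum is attained at a wrong point.
- If some point is wrong and $\sigma(u)\ne\sigma(v)$, it is at most $1+\gamma$.

By (8), the violation is in all cases at most $2^p\gamma^{-1}\bigl((A_u-r_u)+(A_v-r_v)\bigr)$. Taking expectations under $\nu$ gives
$$\sum_u\mu_u(A_u-r_u)\ge\gamma^2/2^{p+2}=5\varepsilon.$$

Theorem 1 thus yields an accepted assignment $\sigma$, and the linear program yields corresponding weights $w$. Under $w$, points with the same label have distance at most $(1-\gamma/2)r$, and points with different labels have distance at least $(1+\gamma/2)r$.

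Apply dependent rounding to $w$ to obtain a set $K$ with $|K|=|K^*|\ge k$. Let $M:=\gamma^2r/(48\ln n)$. By (ii) and the Chernoff bounds, a pair with the same label has $\operatorname{dist}_K>r$ with probability at most $\exp(-\gamma^2r/(24M))=n^{-2}$. A pair with different labels has $\operatorname{dist}_K\le r$ with probability at most $\exp(-\gamma^2r/(18M))\le n^{-2}$. Hence, with probability at least $1/2$, the graph $G_K$ is the disjoint union of cliques on the classes of $\sigma$. We test each candidate $K$ directly, so wrong guesses do no harm. □

## 5 Outlook

Several questions remain. Our algorithms are randomized, and their exponents are large. A deterministic version of Theorem 1 and a milder dependence on $\varepsilon$ would both be of interest. The W[1]-hardness with respect to $c$ concerns solutions with exactly $k$ dimensions. We do not know whether Theorem 9 has a fixed-parameter counterpart if $(1+\varepsilon)(d-k)$ dimensions may be discarded. Finally, Theorem 11 assumes that all dimensions, including the discarded ones, contribute little to each distance. It would be useful to require this only of the selected dimensions, as in Theorem 9.
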